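# Small-Loss Regret Without Uniform Exploration: Model-Free Bounds for Low-Rank MDPs and Beyond

Claude

*Autonomous unpublished manuscript*

**Abstract.** Small-loss bounds scale with the optimal expected cost $V^\star$. For model-free learning in low-rank MDPs, the known ones are PAC bounds: they rely on uniformly random actions whose cost is never charged. We prove a small-loss *regret* bound, $\widetilde O(H\sqrt{Ad\beta KV^\star}+H^2Ad\beta^2)$, where $\beta$ is the log-size of a value class. It needs only ordinary Bellman completeness, with no model of the transitions or of the return distribution. The dimension $d$ is bounded by an $\ell_1$ distributional eluder dimension, and by the rank in a low-rank MDP. Our algorithm follows an optimistic hypothesis, but lets a weighted vote of the surviving hypotheses restrain actions that look expensive. A lower bound shows that the leading term is optimal in all of its parameters, up to logarithms. We also show that it cannot be sharpened to a variance-dependent regret bound.

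## 1 Introduction

A small-loss regret bound replaces the usual $\sqrt K$ by $\sqrt{KV^\star}$. When an almost cost-free policy exists, the total cost of learning over $K$ episodes is then polylogarithmic in $K$.

The main theorem of Wang, Zhou, Wu, Kallus and Sun (2023, Theorem 5.5) has two halves, both under distributional Bellman completeness. The first bounds regret through a "Q-type" dimension, which does not capture low-rank MDPs. The second covers low-rank MDPs through a "V-type" dimension, but it inserts a uniformly random action into every rollout and bounds only the error of the final policy. These rollouts can each have constant cost even if $V^\star=0$. The later refinements reviewed in Section 2 keep this exploration step.

We turn the low-rank guarantee into a regret bound. The table gives the comparison for rank-$d$ MDPs with $A$ actions and horizon $H$. Logarithms are omitted, $\beta$ is the log-size of the class each method uses, and $K$ counts every rollout.

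| Result | Quantity | Bound |
|---|---|---|
| Xie et al. (2023) | regret | $H\sqrt{Ad\beta K}$ |
| Wang et al. (2023) | $K\times$ PAC error | $H^{3/2}\sqrt{Ad\beta KV^\star}+H^3Ad\beta$ |
| **Theorem 5** | **regret** | $H\sqrt{Ad\beta KV^\star}+H^2Ad\beta^2$ |
| **Theorem 7** | regret lower bound | $H\sqrt{Ad\beta KV^\star}$ |

The contributions are the following.

1. We prove a model-free small-loss regret bound for a class of MDPs that strictly contains the low-rank ones (Section 5). At $V^\star=0$ it improves the regret in low-rank MDPs from $\sqrt K$ to $\operatorname{polylog}K$. The algorithm is given neither $V^\star$ nor the dimension in Theorem 5.
2. We match the leading term from below for feature classes $\Phi$ with $\log|\Phi|\gtrsim\max\{d,\log K\}$ (Section 6).
3. We rule out two natural strengthenings (Section 6). Second-order regret is impossible in low-rank MDPs. Small-loss regret is impossible if our structural condition is replaced by bounded coverability and bounded V-type dimension.

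Our additive term is quadratic in $\beta$, so it can exceed the additive term of the earlier PAC bound. We do not revisit the Q-type half of the earlier theorem.

## 2 Related Works

**First- and second-order bounds in RL.** Wang et al. (2024) replaced $KV^\star$ by the summed return variances. Ayoub et al. (2024) obtained offline small-loss bounds from the log loss without modelling distributions, and Wang, Kallus and Sun (2024) did so online. Bakhtiari et al. (2025) localised the eluder dimension in such bounds. The online results in this line either use a Q-type dimension or use uniform actions and give PAC guarantees. Lee et al. (2020) proved small-loss regret in tabular MDPs. We know of no earlier model-free small-loss regret bound for low-rank or block MDPs with unknown features.

**Low-rank MDPs.** Uehara et al. (2022) and the recent preprint arXiv:2612.28975 give model-based PAC bounds. A rank-$d$ MDP has coverability at most $Ad$, so the analysis of GOLF (Jin et al., 2021) by Xie et al. (2023) gives worst-case $\sqrt K$ regret. Lemma 4 is a weighted version of their potential argument. Zhao et al. (2023) proved a lower bound scaling as $\sqrt{dAK}$ in the discounted setting.

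**Contextual bandits.** Our action probabilities have the form of the reweighted inverse gap weighting of Foster and Krishnamurthy (2021), with a constant learning rate. Deferring to a majority goes back to Littlestone and Warmuth (1994), and Allen-Zhu et al. (2018) used it for small-loss bounds. Jia et al. (2024) showed that a safe default action with rare profitable alternatives obstructs second-order regret. Section 4 and Theorem 7 build on that kind of example.

## 3 Preliminaries

An MDP has a measurable state space $\mathcal X$, an action set $\mathcal A$ of size $A$, horizon $H$, a fixed initial state $x_1$, transitions $P_h$ and random costs $c_h\ge0$. The cost accumulated from any state and action onward is at most $1$. In episode $k\le K$, where $K\ge2$, the learner runs a policy $\pi^k$, which may randomize and use memory. We write $z_{k,h}=(x_{k,h},a_{k,h})$ and
$$\mathrm{Reg}=\sum_{k=1}^K(V^{\pi^k}-V^\star).$$

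For $f:\mathcal X\times\mathcal A\to\mathbb R$, let $V_f(x)=\min_af(x,a)$, let $\pi_f(x)$ be a minimizer, and let $\mathrm{gap}_f=f-V_f$. The Bellman operator is $\mathcal T_hf(x,a)=\mathbb E[c_h+V_f(x_{h+1})\mid x,a]$. With $\mathrm{gap}^\star_h=Q^\star_h-V^\star_h$, telescoping shows that for any policy, conditionally on the history up to $x_h$,
$$\mathbb E\sum_{t\ge h}c_t=V_h^\star(x_h)+\mathbb E\sum_{t\ge h}\mathrm{gap}^\star_t(x_t,a_t).\tag{1}$$
We write $\nu(W)=\int W\,d\nu$, and $\lesssim$ hides absolute constants.

**Triangular discrimination.** For $u,v\ge0$, define
$$\Delta(u,v)=\frac{(u-v)^2}{u+v}=\max_{|s|\le1}\big\{2s(u-v)-s^2(u+v)\big\},\tag{2}$$
with $0/0=0$. The maximizer is $s=(u-v)/(u+v)$. The choices $s=1$ and $s=1/H$ give
$$u\le3v+\Delta(u,v),\qquad u\le\chi v+H\Delta(u,v),\qquad\chi:=\tfrac{2H+1}{2H-1}.\tag{3}$$
Since $H\log\chi=\sum_{i\ge0}(2H)^{-2i}/(2i+1)$ decreases in $H$, we have $\chi^H\le3$.

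## 4 Warm up: Why Optimism Alone Fails

Consider a bandit with $n=\lceil2\sqrt K\rceil$ equally likely contexts. Action $0$ costs $1/K$ and action $1$ costs $1$. Besides the truth, the class contains $f_1,\dots,f_n$, where $f_j$ errs only in claiming that action $1$ is free in context $j$.

A learner that follows the unrefuted hypothesis of least average cost chooses some $f_j$ whenever one remains. It then pays regret $(1-1/K)/n$ and refutes $f_j$ with probability $1/n$. The expected number of refutations is at most $K/n\le n/4$. So with probability at least $3/4$ some $f_j$ always remains, and the regret is $\Omega(\sqrt K)$ although $KV^\star=1$.

In context $j$, almost every hypothesis regards action $1$ as expensive, and the learner should try it only rarely. Our algorithm uses such a vote at every step. In an MDP this raises two difficulties. Overruling the optimistic hypothesis destroys optimism, and the voters disagree about the value of the next state.

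## 5 Small-Loss Regret for Online RL

We use classes $\mathcal F_h\subset[0,1]^{\mathcal X\times\mathcal A}$ and $\mathcal G_h\subset[0,2]^{\mathcal X\times\mathcal A}$, each of size at most $N$, with $\mathcal F_{H+1}=\{0\}$.

**Assumption 1 (Bellman completeness).** For each $h$, some $f_h^\star\in\mathcal F_h$ has $\|f_h^\star-Q_h^\star\|_\infty\le1/K$. For each $f'\in\mathcal F_{h+1}$, some $g\in\mathcal G_h$ has $\|g-\mathcal T_hf'\|_\infty\le1/K$.

Fix $\delta\in(0,1)$ and set $\beta=\log(7H^2N^2/\delta)$, $r=\lceil\beta\rceil$ and $\gamma=180$.

**Confidence sets.** A *link* at step $h$ is a pair $\ell=(f,f')\in\mathcal F_h\times\mathcal F_{h+1}$. We write $V_\ell,\pi_\ell,\mathrm{gap}_\ell$ for $V_f,\pi_f,\mathrm{gap}_f$. Episode $i$ gives the link the following score against $g\in\mathcal G_h$, where $f$ and $g$ are evaluated at $z_{i,h}$:
$$\zeta_{i,h}(\ell,g)=2s(y-f)-s^2(y+f),\qquad y=c_{i,h}+V_{f'}(x_{i,h+1}),\qquad s=\frac{g-f}{g+f}.$$
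The set $\mathcal C_{1,h}$ contains all links. After episode $k$, for $h=H,\dots,1$, we keep $\ell=(f,f')\in\mathcal C_{k,h}$ in $\mathcal C_{k+1,h}$ if

- $\max_g\sum_{i\le k}\zeta_{i,h}(\ell,g)\le58\beta$, and
- either $h=H$, or $f'$ is the first component of some link in $\mathcal C_{k+1,h+1}$.

Thus each $(f,f')\in\mathcal C_{k,h}$ with $h<H$ has a successor in $\mathcal C_{k,h+1}$ that begins with $f'$. Fix one and call it $\mathrm{next}_k(f,f')$. If some set becomes empty, the learner acts arbitrarily from then on.

**The panel.** The vote at step $h$ is taken under the distribution $q_{k,h}\propto w_{k,h}$, where
$$w_{k,h}(\ell)=\frac{\mathbf 1\{\ell\in\mathcal C_{k,h}\}}{S_{k,h}(\ell)^{r+1}},\qquad S_{k,h}(\ell)=r+1+\sum_{i<k}\mathrm{gap}_\ell(z_{i,h}).$$
We call $q_{k,h}$ the *panel*. Dropping the indices $(k,h)$, it defines:

- the median value $M(x)=\min\{u:q(V_\ell(x)\le u)\ge\frac12\}$;
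- the lower half $L(x)=\{\ell:V_\ell(x)\le M(x)\}$;
- the plurality action $b(x)\in\arg\max_bq(\ell\in L(x),\ \pi_\ell(x)=b)$;
- the mean gap $\Gamma(x,a)=\mathbb E_{\ell\sim q}\,\mathrm{gap}_\ell(x,a)$.

> **Algorithm 1: Optimism with a Panel (O-PANEL), episode $k$**
>
> Start with two *candidates*, both equal to $\arg\min_{\ell\in\mathcal C_{k,1}}V_\ell(x_1)$. For $h=1,\dots,H$:
>
> 1. Observe $x$. The *guide* $\ell$ is the candidate with smaller $V_\ell(x)$. Set $a=\pi_\ell(x)$.
> 2. Set $p=\dfrac{\gamma M(x)}{\gamma M(x)+\Gamma(x,a)}$, with $p=1$ if the denominator vanishes.
> 3. With probability $p$, play $a$ and draw $\tilde\ell\sim q(\cdot\mid L(x))$. Otherwise, play $b(x)$ and draw $\tilde\ell\sim q(\cdot\mid L(x),\ \pi_{\tilde\ell}(x)=b(x))$.
> 4. If $h<H$, take $\mathrm{next}_k(\ell)$ and $\mathrm{next}_k(\tilde\ell)$ as the next candidates.
>
> After the episode, update the confidence sets and panels.

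### 5.1 The Spanning Dimension

**Definition 2.** For a family $\mathcal D$ of distributions, $\mathrm{sp}(\mathcal D,\varepsilon)$ is the least integer $d\ge1$ with the following property. Every nonempty finite $\mathcal S\subset\mathcal D$ has members $\nu_1,\dots,\nu_d$, with repetition allowed, such that
$$\nu(E)\le\sum_{i=1}^d\nu_i(E)+\varepsilon\qquad\text{for all }\nu\in\mathcal S\text{ and all measurable }E.$$
The *spanning dimension* of the MDP is $\max_{h\le H}\mathrm{sp}(\mathcal D_h,1/K)$. Here $\mathcal D_1$ consists of the point mass at $x_1$, and $\mathcal D_{h+1}=\{P_h(\cdot\mid x,a)\}_{x,a}$.

Recall the $\ell_1$ distributional eluder dimension $\mathrm{DE}_1(\Psi,\mathcal D,\varepsilon)$ of Wang et al. (2023). It is the greatest length of a sequence in $\mathcal D$ such that, for some $\varepsilon'\ge\varepsilon$, each term $\nu_t$ has a witness $\psi\in\Psi$ with $|\nu_t(\psi)|>\varepsilon'\ge\sum_{i<t}|\nu_i(\psi)|$.

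**Lemma 3.**

(a) If $\Psi$ consists of all measurable functions $\mathcal X\to[0,1]$ and $0<\varepsilon<1$, then $\mathrm{sp}(\mathcal D,\varepsilon)\le\mathrm{DE}_1(\Psi,\mathcal D,\varepsilon)$.

(b) If $\alpha^{-1}\widetilde P_h\le P_h\le\alpha\widetilde P_h$ for kernels $\widetilde P_h$ of rank at most $d_0$, then the spanning dimension is at most $\lceil\alpha^2\rceil d_0$.

Part (b) with $\alpha=1$ covers low-rank MDPs. With $\alpha>1$ it allows kernels of unbounded rank. The dimension enters our analysis only through the next lemma.

**Lemma 4 (Weighted pigeonhole).** Let $\nu_1,\dots,\nu_n\in\mathcal D$, where $n\le K$ and $\mathrm{sp}(\mathcal D,1/K)\le d$. Let $\rho_k:\mathcal X\times\mathcal A\to[0,1]$ and $\psi_k:\mathcal X\times\mathcal A\to[0,4]$ satisfy, for some $\beta'\ge1$ and all $k$,
$$\sum_{i\le k}\int\sum_a\rho_i\psi_k\,d\nu_i\le\beta'.$$
Then, with $\iota=\log(2AdK)$, every $W:\mathcal X\to[0,1]$ satisfies
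$$\sum_k\int\max_a\sqrt{W\rho_k\psi_k}\,d\nu_k\lesssim\iota\sqrt{Ad\beta'\Big(1+\sum_k\nu_k(W)\Big)}.$$

### 5.2 Small-Loss Regret for O-PANEL

**Theorem 5.** Suppose Assumption 1 holds and the spanning dimension is at most $d$. Let $\iota=\log(2AdK)$. With probability at least $1-\delta$, O-PANEL satisfies
$$\boxed{\ \mathrm{Reg}\lesssim\iota H\sqrt{Ad\beta KV^\star}+\iota^3H^2Ad\beta^2.\ }$$

The uniform mixture of $\pi^1,\dots,\pi^K$ has error $\mathrm{Reg}/K$, so the theorem also gives a PAC bound. Each round of the V-type algorithm of Wang et al. (2023) takes $H$ rollouts. At equal numbers of rollouts, our leading PAC term is therefore smaller by a factor $\sqrt H$.

**On Bellman completeness.** The means of a distributionally complete class satisfy Assumption 1 with $\mathcal G_h=\mathcal F_h$ and zero error. Our representation condition is thus weaker than the earlier one. Our structural condition concerns all bounded test functions and all next-state laws, whereas the V-type dimension concerns only the errors of the class under roll-in distributions. Proposition 9 shows why we do not use the latter.

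**Computational complexity.** An episode takes time polynomial in $H$, $A$ and $N$. The method enumerates the classes, and we do not claim oracle efficiency.

### 5.3 Instantiation with Low-Rank MDPs

A rank-$d$ MDP has $P_h(\cdot\mid x,a)=\phi_h^\star(x,a)^\top\mu_h(\cdot)$ and mean cost $\phi_h^\star(x,a)^\top\theta_h$. We assume $\|\theta_h\|_2\le\sqrt d$ and $\|\int g\,d\mu_h\|_2\le\sqrt d\,\|g\|_\infty$ for all $g$. The learner knows only a finite class $\Phi$ of maps into the unit ball that contains every $\phi_h^\star$.

**Corollary 6.** Let $\beta_\Phi=d+\log(|\Phi|/\delta)$. In a rank-$d$ MDP, with probability at least $1-\delta$, O-PANEL with the classes below satisfies
$$\mathrm{Reg}=\widetilde O\big(H\sqrt{Ad\beta_\Phi KV^\star}+H^2Ad\beta_\Phi^2\big).$$

*Proof.* Both $Q_h^\star$ and the backup of any $[0,1]$-valued function have the form $\phi_h^{\star\top}w$ with $\|w\|_2\le2\sqrt d$. Take a $1/K$-net of this ball. Let $\mathcal F_h$ and $\mathcal G_h$ consist of the functions $\phi^\top w$, for $\phi\in\Phi$ and $w$ in the net, clipped to $[0,1]$ and $[0,2]$ respectively. Assumption 1 holds with $N\le|\Phi|(1+4K\sqrt d)^d$. Apply Lemma 3(b) and Theorem 5. ∎

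Unlike the low-rank bound of Wang et al. (2023), this requires no discretization of the costs and has no factor for the grid size.

### 5.4 Proof Sketch of Theorem 5

We telescope the guide's value along an episode. Each step produces three terms.

The first is the Bellman error of the panel. Its weights only decrease, so the episodes split into $O(\beta\log K)$ phases in which the panel is nearly constant. The error is $O(\beta)$ per phase.

The second is the price of overruling the guide, $3(1-p)M=3p\Gamma/\gamma$. The weights ensure that the panel's cumulative gap is within a constant factor of the cumulative gap of $Q^\star$, which by (1) is the regret. Our choice of $\gamma$ makes this term at most half the regret, up to lower-order terms.

The third is the Bellman error $D$ of the guide. The second candidate caps the damage a wrong guide can do, and we obtain $\sqrt{MpD}$ with no additive $pD$ term. That additive term is what causes the $\sqrt K$ regret in Section 4. Within a phase, $M$ is bounded by $9V_h^\star$ plus a fixed remainder whose total weight is controlled by the regret. Lemma 4 handles both pieces. Appendix B gives the full proof.

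## 6 Lower Bounds

**Theorem 7.** Let $A\ge2$, $d\ge17$, $H\ge4\log_2d$ and $v\in(0,\frac12]$. Let $T\ge K^8$ be an integer, and suppose $Kv\ge256H^2Ad\log T$. There is a feature class $\Phi$ with $|\Phi|\le dT$ such that every algorithm has, on some rank-$d$ MDP realized by $\Phi$ with $V^\star\in[v/2,v]$,
$$\mathbb E\,\mathrm{Reg}\gtrsim\frac{H\sqrt{AdKv\log T}}{\log d\,\log K}.$$

For $\log T\ge d$ this matches the leading term of Corollary 6. The same instances show that the second-order PAC bound of Wang et al. (2024) has no regret counterpart. Let $Z^\pi$ denote the random total cost of $\pi$.

**Corollary 8.** Fix $A,d,H$ as in Theorem 7. No algorithm guarantees in all rank-$d$ MDPs, with probability $1-1/K$, that
$$\mathrm{Reg}\le\operatorname{polylog}(K|\Phi|)\Big(1+\sqrt{\textstyle\sum_k\operatorname{Var}(Z^{\pi^k})}\Big).$$

Finally, consider two other structural measures. *Coverability* is $\max_h\sum_{x,a}\sup_\pi\mathbb P^\pi(x_h=x,a_h=a)$. The *V-type dimension* of Wang et al. (2023) is $\mathrm{DE}_1$ for the state distributions of policies. Its test functions are the triangular discriminations between a hypothesis and its distributional backup, averaged over a uniform action.

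**Proposition 9.** For infinitely many $K$, there are a family of MDPs and a class of $2\sqrt K$ return-distribution hypotheses with the following properties. Each MDP has $A=2$, $H=O(\log K)$, $V^\star=0$, coverability at most $4$ and V-type dimension at most $2$. The class is realizable and closed under the distributional optimality operator. Yet every algorithm has $\mathbb E\,\mathrm{Reg}\ge K^{1/4}/32$ on some MDP in the family.

## 7 Conclusion

Small-loss guarantees in low-rank MDPs survive when every exploratory action is charged, and they need no model of transitions or returns. The leading term is optimal for large feature classes. It remains open whether the additive term can be made linear in $\beta$, and whether a regression oracle can replace enumeration.

# Appendices

## A Proofs for the Spanning Dimension

**Proof of Lemma 3.** (a) Take a longest sequence $\nu_1,\dots,\nu_m$ in $\mathcal S$ that has witnesses at level $\varepsilon'=\varepsilon$. Then $1\le m\le\mathrm{DE}_1$. Suppose $\nu(E)>\sigma+\varepsilon$ for some $\nu\in\mathcal S$, where $\sigma=\sum_i\nu_i(E)$. The witness $\frac{\varepsilon}{\sigma+\varepsilon}\mathbf 1_E$ would then let us append $\nu$, a contradiction.

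(b) We use a barycentric spanner (Awerbuch and Kleinberg, 2008). Among the finitely many corresponding rows $\tilde\nu$ of $\widetilde P_h$, choose a basis $(\tilde\nu_i)$ of their span with largest absolute determinant. By Cramer's rule, every such row has coefficients in $[-1,1]$, so $\tilde\nu\le\sum_i\tilde\nu_i$. Hence $\nu\le\alpha^2\sum_i\nu_i$. Repeat each $\nu_i$ exactly $\lceil\alpha^2\rceil$ times. ∎

**Proof of Lemma 4.** Group the indices by the value of $\lfloor\log_2(1+K\nu_k(W))\rfloor$. There are $O(\iota)$ groups. For a group $G$, let $\mu$ be the sum of the $d$ members given by Definition 2. Then
$$\mu(\mathcal X)=d,\qquad|G|\,\mu(W)\le2d\sum_{k\in G}\big(\nu_k(W)+1/K\big).\tag{4}$$
For $k\in G$, write $\nu_k=u_k\mu+(\nu_k-\mu)_+$ with a density $0\le u_k\le1$. The second measure has mass at most $1/K$. These remainders contribute at most $2$ to the whole sum.

Put $m_k=u_k\rho_k$ and $\Sigma_k=\frac1{Ad}+\sum_{i\in G,\,i\le k}m_i$. Pointwise, $\sum_{k\in G}m_k/\Sigma_k\le\log(1+AdK)\le\iota$. The hypothesis gives $\int\sum_a\Sigma_k\psi_k\,d\mu\le\beta'+4$. Since $u_k\le\sqrt{u_k}$, the group contributes at most
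$$\sum_{k\in G}\int\sum_a\sqrt{\frac{Wm_k}{\Sigma_k}}\sqrt{\Sigma_k\psi_k}\,d\mu\le\sqrt{A\iota\,\mu(W)}\,\sqrt{|G|(\beta'+4)}.$$
Insert (4) and apply Cauchy–Schwarz over the groups. ∎

## B Proofs for Online RL

### B.1 Preliminary Lemmas

Let $\mathcal H_{k,1}$ be the history before episode $k$. For $h>1$, let $\mathcal H_{k,h}$ also contain episode $k$ up to the choice of $a_{k,h-1}$ and of the candidates for step $h$. It does not contain the cost or the state that this action produces. Write $\mathbb E_{k,h}=\mathbb E[\,\cdot\mid\mathcal H_{k,h}]$ and $\mathbb E_k=\mathbb E_{k,1}$. Given $\mathcal H_{k,h}$, the state $x_{k,h}$ has a law $\nu_{k,h}\in\mathcal D_h$. Let $\rho_{k,h}(x,a)$ be the conditional probability of playing $a$ if that state is $x$.

For a link $\ell=(f,f')$ at step $h$, let $D_\ell=\Delta(f,\mathcal T_hf')\in[0,2]$. Put $\bar D_{k,h}=\mathbb E_{\ell\sim q_{k,h}}D_\ell$ and $\ell_h^\star=(f_h^\star,f_{h+1}^\star)$, with $f_{H+1}^\star=0$.

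**Lemma 10 (Confidence sets).** With probability at least $1-2H^2N^2e^{-\beta}$:

(i) $\ell_h^\star\in\mathcal C_{k,h}$ for all $h$ and all $k\le K+1$;

(ii) $\sum_{i\le k}\mathbb E_{i,h}D_\ell(z_{i,t})\le240\beta$ for all $h\le t$, $k\le K$ and $\ell\in\mathcal C_{k,t}$.

In (ii), the conditional expectations are computed with $\ell$ held fixed.

*Proof.* Fix $h\le t$, a link $\ell=(f,f')$ at step $t$, and $g\in\mathcal G_t$. Let $\zeta_i=\zeta_{i,t}(\ell,g)$ and $\sigma_i=s^2(\mathcal T_tf'+f)$, evaluated at $z_{i,t}$. We have $y+f\le3$ and $|\zeta_i|\le3|s|(y+f)\le9$, so $\mathbb E_{i,h}\zeta_i^2\le27\,\mathbb E_{i,h}\sigma_i$. Apply $e^u\le1+u+u^2$ to $u=\pm\zeta_i/54$, followed by Ville's inequality for nonnegative supermartingales. For either sign, with probability at least $1-e^{-\beta}$, all $k$ satisfy
$$\pm\sum_{i\le k}(\zeta_i-\mathbb E_{i,h}\zeta_i)\le\tfrac12\sum_{i\le k}\mathbb E_{i,h}\sigma_i+54\beta.\tag{5}$$

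For $\ell=\ell_t^\star$ we have $|\mathcal T_tf'-f|\le2/K$, so $\mathbb E_{i,h}\zeta_i\le4/K-\mathbb E_{i,h}\sigma_i$. Then (5) gives $\sum_{i\le k}\zeta_i\le58\beta$. We need this for $h=t$ and every $g$, which is at most $HN$ events. Backward induction on the step shows that no $\ell_t^\star$ is ever removed.

For a general link, take $g$ within $1/K$ of $\mathcal T_tf'$. The expression in braces in (2) is $3$-Lipschitz in $u$, and $\Delta(g,f)=s^2(g+f)$ is within $1/K$ of $\sigma_i$. Hence
$$\mathbb E_{i,h}\zeta_i\ge\mathbb E_{i,h}\sigma_i-4/K,\qquad D_\ell(z_{i,t})\le\sigma_i+4/K.$$
If $\ell\in\mathcal C_{k,t}$, then $\sum_{i<k}\zeta_i\le58\beta$, and (5) yields $\sum_{i<k}\mathbb E_{i,h}\sigma_i\le232\beta$. The terms $i<k$ in (ii) thus total at most $236\beta$, and the term $i=k$ is at most $2$. This uses at most $H^2N^2$ events. ∎

Lemmas 11 and 12 hold on the event of Lemma 10. Fix $h$ and drop it from the indices. The weights $w_k(\ell)$ are nonincreasing in $k$, and (i) gives $\|w_1\|_1/\|w_K\|_1\le N^2(1+K)^{r+1}$. A *phase* is a maximal interval of episodes on which $\lfloor\log_{4/3}(\|w_1\|_1/\|w_k\|_1)\rfloor$ is constant. At every step there are at most $J$ phases, for a deterministic $J\lesssim\beta\iota$. If $k$ lies in the phase $[k',k'']$, then
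$$\tfrac34q_{k''}\le q_k\le\tfrac43q_{k'}.\tag{6}$$

**Lemma 11 (Panel errors and gaps).** For every $h$,
$$\sum_k\mathbb E_k\bar D_{k,h}(z_{k,h})\le320\beta J,\qquad\sum_k\Gamma_{k,h}(z_{k,h})\le7.5\Big(r+3+\sum_k\mathrm{gap}_h^\star(z_{k,h})\Big).$$

*Proof.* By (6) and Lemma 10(ii), a phase contributes to the first sum at most
$$\tfrac43\sum_\ell q_{k'}(\ell)\sum_{k\le K:\,\ell\in\mathcal C_k}\mathbb E_kD_\ell(z_k)\le320\beta.$$

For the second sum, define $Y(S,\mathcal C)=(\sum_{\ell\in\mathcal C}S(\ell)^{-r})^{-1/r}$ and $Y_k=Y(S_k,\mathcal C_k)$. Removing links increases $Y$, and $\partial Y/\partial S(\ell)=(Y/S(\ell))^{r+1}$. On the segment from $S_k$ to $S_{k+1}$, we have $Y\ge Y_k$ and $S(\ell)\le(1+\frac1{r+1})S_k(\ell)$. Integrating along it gives
$$Y_{k+1}-Y_k\ge e^{-1}\sum_{\ell\in\mathcal C_k}u_\ell^{1+1/r}\,\mathrm{gap}_\ell(z_k),\qquad u_\ell=(Y_k/S_k(\ell))^r.$$
The numbers $u_\ell^{1+1/r}$ are proportional to $q_k(\ell)$. Since $\sum_\ell u_\ell=1$, Jensen's inequality shows that they sum to at least $N^{-2/r}\ge e^{-1}$. Thus $\Gamma_k(z_k)\le e^2(Y_{k+1}-Y_k)$. Finally, $e^2<7.5$, $Y_{K+1}\le S_{K+1}(\ell_h^\star)$, and $\mathrm{gap}_{\ell_h^\star}\le\mathrm{gap}_h^\star+2/K$. ∎

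The next proof adapts the self-bounding argument of Wang et al. (2023).

**Lemma 12 (Envelope for the median).** For every $h$ and every phase $j$ of step $h$, there is $\xi_j:\mathcal X\to[0,1]$ such that $M_{k,h}\le9V_h^\star+3\xi_j$ throughout the phase. Moreover,
$$\sum_j\sum_{k\in j}\nu_{k,h}(\xi_j)\le3\sum_k\mathbb E_{k,h}\sum_{t\ge h}\mathrm{gap}_t^\star(z_{k,t})+720H^2\beta J.$$

*Proof.* Let $k''$ be the last episode of the phase. Put $\bar V=\mathbb E_{\ell\sim q_{k''}}V_\ell$ and $\xi_j=\mathbb E_{\ell\sim q_{k''}}(V_\ell-3V_h^\star)_+$. Markov's inequality and (6) give $q_k(V_\ell(x)\le3\bar V(x))\ge\frac34\cdot\frac23=\frac12$. Therefore $M_k\le3\bar V\le9V_h^\star+3\xi_j$.

Now fix any chain of links $\ell_t=(f_t,f_{t+1})$, $t=h,\dots,H$. By (3), for every action $a$,
$$V_{f_t}(x)\le f_t(x,a)\le\chi\,\mathcal T_tf_{t+1}(x,a)+HD_{\ell_t}(x,a).$$
Iterating along episode $k$ and using $\chi^H\le3$, we get
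$$V_{f_h}(x_{k,h})\le3\,\mathbb E\Big[\sum_{t\ge h}\big(c_{k,t}+HD_{\ell_t}(z_{k,t})\big)\Bigm|\mathcal H_{k,h},x_{k,h}\Big].$$
By (1), this implies
$$\nu_{k,h}\big((V_{f_h}-3V_h^\star)_+\big)\le3\,\mathbb E_{k,h}\sum_{t\ge h}\big(\mathrm{gap}_t^\star+HD_{\ell_t}\big)(z_{k,t}).$$
This holds simultaneously for all of the finitely many chains. We may therefore apply it to the chain that $\mathrm{next}_{k''}$ generates from any $\ell_h\in\mathcal C_{k'',h}$. All its links survive at time $k''$, so by Lemma 10(ii) the $D$ terms sum over the phase to at most $720H^2\beta$. Average over $\ell_h\sim q_{k''}$ and sum over the phases. ∎

### B.2 Proof of the Regret Bound

Let $U_{k,h}$ be the guide's value at $x_{k,h}$, and let $U_{k,H+1}=0$. Let $\psi_{k,h}$ be the sum of $D_\ell$ over the two candidates at step $h$. It is $\mathcal H_{k,h}$-measurable. Define
$$I_{k,h}(W)=\int\max_a\sqrt{W(x)\rho_{k,h}(x,a)\psi_{k,h}(x,a)}\,d\nu_{k,h}(x).$$

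**Lemma 13 (One step).** If the confidence sets are nonempty in episode $k$, then
$$\mathbb E_{k,h}[c_{k,h}+U_{k,h+1}-U_{k,h}]\le47I_{k,h}(M_{k,h})+\mathbb E_{k,h}\Big[\tfrac1{60}\Gamma_{k,h}(z_{k,h})+2A\bar D_{k,h}(z_{k,h})\Big].$$

*Proof.* Condition also on $x_{k,h}=x$, and drop indices. Let $\ell=(f,f')$ be the guide, $a=\pi_f(x)$ and $v=f(x,a)=U_h$. Let $\tilde\ell=(\tilde f,\tilde f')$ be the link drawn in line 3. Then $U_{h+1}=\min\{V_{f'},V_{\tilde f'}\}(x_{h+1})$. Given $\tilde\ell$ and the played action $a_h$, (3) bounds the mean of $c_h+U_{h+1}$ by
$$\min\big\{\mathcal T_hf'(x,a_h),\ 3\tilde f(x,a_h)+D_{\tilde\ell}(x,a_h)\big\}.$$

In the first branch of line 3, the law of $\tilde\ell$ is at most $2q$, and $\tilde f(x,a)\le M+\mathrm{gap}_{\tilde\ell}(x,a)$. The average of the display is thus at most $\tau+2\bar D(x,a)$, where
$$\tau=\min\{\mathcal T_hf'(x,a),\ 3M+6\Gamma(x,a)\}.$$
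In the second branch, the law of $\tilde\ell$ is at most $2Aq$, and $\tilde f(x,b)\le M$. The average is at most $3M+2A\bar D(x,b)$. Since $v\ge0$,
$$\mathbb E[c_h+U_{h+1}]-v\le p(\tau-v)+3(1-p)M+2A\,\mathbb E\bar D(x,a_h).$$

The definition of $p$ gives $p\Gamma(x,a)=\gamma(1-p)M$. So the middle term is at most $\frac3\gamma\mathbb E\,\Gamma(x,a_h)$, and $p\tau\le(3+6\gamma)M=1083M$.

The first term is positive only if $v<\tau\le\mathcal T_hf'(x,a)$. As $\Delta(\cdot,v)$ is increasing on $[v,\infty)$, we then have $(\tau-v)^2\le2\tau\Delta(\tau,v)\le2\tau D_\ell(x,a)$. Hence
$$p(\tau-v)\le\sqrt{2p\tau\cdot pD_\ell(x,a)}\le47\sqrt{M\,p\,D_\ell(x,a)}.$$
Use $p\le\rho(x,a)$ and $D_\ell\le\psi$, and integrate over $x$. ∎

**Proof of Theorem 5.** Let $X_k\in[0,B]$ be $\mathcal H_{k+1,1}$-measurable. Then $\mathbb E_ke^{X_k/B}\le e^{2\mathbb E_kX_k/B}$ and $\mathbb E_ke^{-X_k/B}\le e^{-\mathbb E_kX_k/(2B)}$. So each of the following holds with probability at least $1-e^{-\beta}$:
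$$\sum_kX_k\le2\sum_k\mathbb E_kX_k+B\beta,\qquad\sum_k\mathbb E_kX_k\le2\sum_kX_k+2B\beta.\tag{7}$$
For each $h$, apply the first inequality to
$$\mathrm{gap}_h^\star(z_{k,h}),\qquad\nu_{k,h}(V_h^\star),\qquad\mathbb E_{k,h}\sum_{t\ge h}\mathrm{gap}_t^\star(z_{k,t}),$$
with $B=1,1,H$. Apply the second to $\Gamma_{k,h}(z_{k,h})$ and $I_{k,h}(M_{k,h})$, with $B=1,2$; set these two variables to zero if a confidence set is empty. Together with Lemma 10, all of these events hold with probability at least $1-7H^2N^2e^{-\beta}=1-\delta$. We work on their intersection and write $R=\mathrm{Reg}$.

*Decomposition.* Lemma 10(i) gives $U_{k,1}\le V^\star+1/K$. Telescoping and applying Lemma 13,
$$R\le1+\sum_{k,h}\mathbb E_k\Big[47I_{k,h}(M_{k,h})+\tfrac1{60}\Gamma_{k,h}(z_{k,h})+2A\bar D_{k,h}(z_{k,h})\Big].$$
By Lemma 11, (7) and (1), we have $\sum_{k,h}\mathbb E_k\Gamma_{k,h}(z_{k,h})\le30R+O(H\beta)$. The $\Gamma$ terms therefore contribute $R/2+O(H\beta)$. Moving $R/2$ to the left and using Lemma 11 and (7) for the other terms,
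$$R\lesssim\sum_{k,h}I_{k,h}(M_{k,h})+HA\beta J.\tag{8}$$

*Errors of the guides.* Fix $h$. Both candidates in episode $k$ lie in $\mathcal C_{k,h}$. By Lemma 10(ii) with $t=h$, the hypothesis of Lemma 4 thus holds with $\beta'=480\beta$, on all episodes and on each phase. Lemma 12 gives
$$\sum_kI_{k,h}(M_{k,h})\le3\sum_kI_{k,h}(V_h^\star)+\sqrt3\sum_j\sum_{k\in j}I_{k,h}(\xi_j).$$
Costs are nonnegative, so (1) gives $\mathbb E_k\nu_{k,h}(V_h^\star)\le V^{\pi^k}$. Hence (7), (1) and Lemma 12 yield
$$\sum_k\nu_{k,h}(V_h^\star)\le2(KV^\star+R)+\beta,\qquad\sum_j\sum_{k\in j}\nu_{k,h}(\xi_j)\lesssim R+H^2\beta J.$$
Lemma 4 is deterministic, so it applies to the data-dependent functions $\xi_j$. Use it once with $W=V_h^\star$ and once per phase with $W=\xi_j$. Cauchy–Schwarz over the phases gives
$$\sum_kI_{k,h}(M_{k,h})\lesssim\iota\sqrt{Ad\beta(KV^\star+R+\beta)}+\iota\sqrt{Ad\beta J(R+H^2\beta J)}.$$

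*Solving for $R$.* Substituting into (8),
$$R\lesssim\iota H\sqrt{Ad\beta KV^\star}+\iota H\sqrt{Ad\beta JR}+\iota H^2Ad\beta J.$$
By AM–GM, $R\lesssim\iota H\sqrt{Ad\beta KV^\star}+\iota^2H^2Ad\beta J$. The theorem follows from $J\lesssim\beta\iota$. ∎

## C Proofs for the Lower Bounds

### C.1 Proof of Theorem 7

Let $S\ge16$ be the largest power of two below $d$, and put
$$\Lambda=\log T,\qquad B=\Big\lfloor\frac{H-1}{1+\log_2S}\Big\rfloor,\qquad n=\Big\lceil\sqrt{\frac{AKv}{S\Lambda}}\Big\rceil,\qquad\kappa=\frac{A-1}n.$$
The hypotheses give $S\ge d/2$, $B\gtrsim H/\log d$, $16AH\le n\le K$ and $\kappa B\le1/16$.

**The instances.** Actions are $0,\dots,A-1$, and states record the step. An episode passes through $B$ blocks. In each block the learner descends a deterministic binary tree to one of $S$ *rooms*, with action $0$ going left and all others going right. On entering the room it observes a fresh uniform vector $u\in[n]^T$. Action $0$ then continues at no cost. An action $a\ge1$ is a *gamble*: it leads to a cost-free absorbing state, and costs $0$ on success and $1$ on failure. An episode with no gamble pays $v$ at step $H$.

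Each block has an independent uniform mark $(s,\theta)\in[S]\times[T]$. In the marked room $s$, gamble $a$ succeeds exactly when $u_\theta=a$. In the other rooms it succeeds independently with probability $1/n$.

At each step, the next-state law and mean cost are mixtures of at most $S+1\le d$ fixed outcomes. In a tree these are the child nodes and the absorbing state. In a room they are "continue", "stop at cost $0$" and "stop at cost $1$". Take the mixing probabilities as features. They meet the norm conditions and depend only on the mark of the current block. One feature map per mark, defined on all steps, gives $|\Phi|\le ST$.

**Charging the regret.** The optimal policy enters each marked room and gambles when it will succeed. So $V^\star=v(1-\kappa)^B\in[v/2,v]$. Call a successful gamble in a marked room *good*, and every other gamble *bad*. A bad gamble has gap at least $1-1/n-v\ge1/4$. Steering to an unmarked room incurs gap at least $\kappa v/2$.

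For block $i$, let $X_i$ count its bad gambles. Let $Y_i$ count the episodes that enter an unmarked room of block $i$ or end in a bad gamble before it. Put $R_i=X_i/8+\kappa vY_i/2$. Since $B\kappa v/2\le1/8$, (1) gives $\mathbb E\,\mathrm{Reg}\ge\sum_i\mathbb ER_i$.

**A marked room is hard to detect.** Fix $i$ and the other blocks' marks. Let $\mathbb P_s$ be the law when room $s$ is marked and $\theta$ is uniform. Let $\mathbb P_0$ be the law when block $i$ has no marked room. Set $m=\lfloor n\Lambda/(128\log n)\rfloor\ge1$. We claim that the histories stopped after the $m$-th gamble in room $s$ have total variation distance at most $1/8$ under these two laws.

Under $\mathbb P_s$, the posterior of $\theta$ is uniform on the set $\Theta$ of indices consistent with the gambles made in room $s$. Stop also as soon as $|\Theta|<\sqrt T$. On an entry to the room before stopping, let $\hat p_a$ be the fraction of $\theta'\in\Theta$ with $u_{\theta'}=a$. It has mean $1/n$ and variance at most $1/(n\sqrt T)$. Therefore $\mathbb E\max_{1\le a<A}|\hat p_a-1/n|\le T^{-1/4}$.

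Gamble $a$ succeeds with conditional probability $\hat p_a$ under $\mathbb P_s$ and $1/n$ under $\mathbb P_0$, and all other conditional laws agree. A stepwise coupling thus fails before stopping with probability at most $\epsilon=KT^{-1/4}\le1/32$.

Under $\mathbb P_s$, a gamble reduces $\log|\Theta|$ in expectation by the binary entropy of $\hat p_a$. Comparing with the cross-entropy against $1/n$, this is at most $\hat p_a\log n+2/n$. At the stopping time, then,
$$\mathbb E\log(T/|\Theta|)\le m(\log n+2)/n+\epsilon\log n\le\Lambda/64+\epsilon\log n.$$
By Markov's inequality and $\Lambda\ge8\log n$, we stop with $|\Theta|<\sqrt T$ with probability at most $1/32+\epsilon$. The distance is at most $3/32$, which proves the claim.

**Conclusion.** Run until block $i$ has seen $Sm/8$ gambles or the $K$ episodes have ended. Let $E_s$ be the event that by then room $s$ has had fewer than $m$ gambles and at most $K/4$ visits. This event is determined by the stopped history in the claim. On any history it fails for at most $S/8+4\le3S/8$ rooms. Hence $\frac1S\sum_s\mathbb P_s(E_s)\ge\frac58-\frac18=\frac12$.

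The total number of good gambles has mean at most $K\kappa B\le K/16$, so it exceeds $K/4$ with probability at most $1/4$. With probability at least $1/4$, therefore, $E_s$ holds for the marked room and there are at most $K/4$ good gambles. On this event, either the gamble limit was reached and $X_i\ge Sm/8-m\ge Sm/16$, or it was not and $Y_i\ge K/2$. Thus
$$\mathbb ER_i\ge\frac14\min\Big\{\frac{Sm}{128},\frac{K\kappa v}4\Big\}\gtrsim\frac{\sqrt{AS\Lambda Kv}}{\log K}.$$
Sum over the blocks, and fix marks whose regret is at least the average. ∎

### C.2 Proof of Corollary 8

Use the instances above with $v=1/2$, $T=K^8$ and $K\to\infty$. The total cost differs from $v$ only after a gamble. A good gamble has probability at most $\kappa B$, and a bad one has gap at least $1/4$. Hence $\operatorname{Var}(Z^\pi)\le\kappa B+4(V^\pi-V^\star)$, and
$$\sum_k\operatorname{Var}(Z^{\pi^k})\le\widetilde O(\sqrt K)+4\,\mathrm{Reg}.$$
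The proposed guarantee would give $\mathbb E\,\mathrm{Reg}=\widetilde O(K^{1/4})$, contradicting Theorem 7. ∎

### C.3 Proof of Proposition 9

Let $\epsilon=2^{-i}$ with $i\ge3$, and set $n=\epsilon^{-2}$, $K=n^2/4$ and $H=1+\log_2n$. The learner descends a binary tree with $n$ leaves at no cost. Each move succeeds with probability $1/2$ and otherwise leads to a cost-free absorbing state. Every policy reaches a leaf with probability $1/n$, and the coverability is at most $4$.

In instance $j\in[n]$, action $0$ costs $0$ at leaf $j$ and has a Bernoulli$(\epsilon)$ cost at the other leaves. Action $1$, at any leaf, costs $1-j/(2n)$ with probability $\epsilon$ and $1$ otherwise. So $V^\star=0$.

The class consists of the optimal return distributions of the $n$ instances. The instances agree before step $H$, so each hypothesis equals its own backup at those steps. At step $H$ the backup is the true cost law. This proves closure. A false hypothesis has zero error at the absorbing state. At each leaf its triangular discrimination is $2\epsilon$ for action $1$ and at most $2\epsilon$ for action $0$. Its test function at step $H$ thus has mean in $[\epsilon/n,2\epsilon/n]$ under every policy. No third term of a sequence can have a witness, so the V-type dimension is at most $2$.

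Draw $j$ uniformly. Consider a reference MDP in which action $0$ has a Bernoulli$(\epsilon)$ cost at every leaf and action $1$ always costs $1$ there. Couple the two runs until action $1$ has been used $1/(4\epsilon)$ times at leaves, or the episodes end. They agree unless the reference run visits leaf $j$ or the cost $1-j/(2n)$ appears. Each of these events has probability at most $1/4$. By Chebyshev's inequality, at least $n/8$ of the $K$ episodes reach a leaf with probability at least $3/4$.

So with probability at least $1/4$, the learner either uses action $1$ at leaves $1/(4\epsilon)$ times or makes $n/8$ visits to leaves other than $j$. In both cases the mean costs of its actions sum to at least $1/(8\epsilon)$. Since $V^\star=0$, we obtain $\mathbb E\,\mathrm{Reg}\ge1/(32\epsilon)\ge K^{1/4}/32$. ∎
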